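# Regularity of robust optimal ship hulls based on Michell's wave resistance, and the curvature of the stem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hulls which minimize the expected sum of Michell's wave resistance and of a viscous resistance, for a given volume and a bound on the area of the support. The support lies in a bounded box and the random speed stays in a compact subset of $(0,+\infty)$. Zerrouq and Pierre obtained a minimizer in $H^1$ with a measurable support. We prove, with no sign assumption, that away from the walls of the box every minimizer is Lipschitz continuous up to the waterline, and that its positivity and negativity sets are of class $C^{1,\gamma}$. If the box is a rectangle or a half-disc based on the waterline, this holds up to the walls. Where the free boundary reaches the waterline away from the walls and without a change of sign, its curvature at depth $z$ equals $\kappa\log(1/z)$ plus a Hölder function, with an explicit $\kappa>0$. For a fixed rectangular support, we raise the known regularity from $W^{2,5/4-\varepsilon}$ to $W^{2,p}$ for every finite $p$.

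**Keywords:** Michell's wave resistance, robust shape optimization, free boundary, almost minimizer, hodograph transform.

**Mathematics Subject Classification:** 49Q10, 35R35, 49N60, 76B20.

## 1. Introduction

This paper concerns the geometry of a ship of least resistance, especially near the water surface. Half of the immersed hull is the graph of a function $u(x,z)$, where $z$ is the depth. The resistance is the sum of Michell's integral [15] and of a viscous term, which reduces for a thin ship to a Dirichlet energy. When the support of $u$ is also optimized, its boundary is the profile of the ship seen from the side. We ask whether this profile is a curve, and how smooth it is.

For a fixed rectangle and a known speed, Dambrine, Pierre and Rousseaux [9] proved existence and uniqueness of the optimal hull, and $W^{2,p}$ regularity for all finite $p$ when Michell's integral is truncated. Dambrine and Pierre [7, 8] then optimized the support inside a bounded box. With the nonnegativity of $u$ as their main assumption, they showed in [7] that $u$ is locally Lipschitz below the waterline and locally $C^{0,\theta}$, $\theta<2/5$, up to it. They also proved that the area constraint is saturated.

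Zerrouq and Pierre [20] introduced a random speed with compact range in $(0,+\infty)$. They proved that an optimal hull with free support exists [20, Theorem 5.1]; its support is a measurable set of area at most $a$. On a fixed rectangle they obtained $W^{2,5/4-\varepsilon}$ regularity [20, Theorem 3.7]. The exponents $2/5$ and $5/4$ both come from the integrability of Michell's kernel. We know of no earlier result on the regularity of the optimal profile.

Our purpose is to turn the minimizer of [20, Theorem 5.1] into a classical solution, under the same hypotheses. Theorem 5.8 states that its support is open and has area exactly $a$. Away from the walls of the box, and up to the waterline, $u$ is Lipschitz and the sets $\{u>0\}$ and $\{u<0\}$ are of class $C^{1,\gamma}$. For the two boxes suggested in [20], the rectangle and the half-disc, this holds up to the walls, so that the profile consists of finitely many curves.

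Theorem 5.9 describes the *stems*, that is, the points where the profile reaches the waterline away from the walls and near which $u$ keeps one sign. The profile is vertical at a stem and analytic just below it. When the cost is the expected total resistance, its curvature at depth $z$ is

$$\frac{4g}{\pi\,C_F\,\mathbb E[U^2]}\,\log\frac1z+\text{a Hölder continuous function},\tag{1.1}$$

where $U$ is the speed, $g$ the gravity and $C_F$ the drag coefficient. The leading coefficient does not depend on the volume, the area or the box. In particular, the $C^3$ regularity assumed for Newton's method in [20, Section 5.2] never holds up to a stem.

The problems are stated in Section 2. In Section 3 we estimate the wave operator through the Fourier transform rather than through the size of its kernel, and we compute its singularity at a corner of the waterline section. Section 4 applies this to a fixed rectangle. Section 5 deals with the free support. We show that the multiplier of the area constraint is positive, which makes $u$ an almost minimizer of the Alt–Caffarelli–Friedman functional [2]. We can then rely on the work of David and Toro [11] and of Spolaor, Trey and Velichkov [17, 18], although the singular right-hand side needs a separate argument on the waterline. In Section 6 we show, for the expected total resistance, that all minimizers change sign when $C_F$ is small, so that the sign assumption of [7] can fail. When $C_F$ is large they are nonnegative, and they have a stem if the box is large enough.

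## 2. The optimal design problems

### 2.1. Functional setting

As in [20], the box $Q$ is a bounded connected open subset of $\Pi=\{(x,z):z>0\}$ with Lipschitz boundary, and $\partial Q\cap\{z=0\}$ is a segment, possibly empty. The relative interior $\partial Q_N$ of this segment is the *waterline*. The space $H(Q)$ consists of the functions in $H^1(Q)$ with zero trace on $\partial Q\setminus\partial Q_N$. We set

$$\|v\|^2=\int_Q|\nabla v|^2,\qquad D_v=\{(x,z)\in Q: v(x,z)\ne0\},\qquad v^\pm=\max(\pm v,0).$$

Let $\tilde Q$ be the union of $Q$, of $\partial Q_N$ and of the mirror image of $Q$ in the $x$-axis. We call $\partial\tilde Q$ the *walls*. Following [7], we extend each $v\in H(Q)$ by zero to $\Pi$ and then evenly to $\mathbb R^2$. This identifies $H(Q)$ with the even functions of $H^1_0(\tilde Q)$. Integrals in $(x,z)$ with no specified domain are taken over $\Pi$.

We say that the box is *regular* if $\tilde Q$ is of class $C^2$ or if $Q$ is a rectangle with one side on the $x$-axis. This is assumed only where stated.

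### 2.2. The expected resistance

The Kelvin wave number $\nu=g/U^2$ is a random variable whose law $\mathbb P_\nu$ is supported in an interval $[\alpha_0,\alpha_1]\subset(0,+\infty)$. Given a continuous weight $\tilde h>0$, define

$$d\mu(\alpha)=\frac{\tilde h(\alpha)\,d\mathbb P_\nu(\alpha)}{C_F\,\mathbb E[\tilde h(\nu)]},\qquad dm(\xi,\alpha)=\frac4\pi\,\frac{\xi^4\,\mathbf 1_{|\xi|>\alpha}}{\sqrt{\xi^2-\alpha^2}}\,d\xi\,d\mu(\alpha),$$

$$T_v(\xi,\alpha)=\int v(x,z)\,e^{-i\xi x-\xi^2z/\alpha}\,dxdz,\qquad b(v,w)=\int T_v\overline{T_w}\,dm .$$

After the substitution $\xi=\lambda\alpha$ in Michell's integral, the cost of [20, Section 5.1] equals $\mathbb E[\tilde h(\nu)]\,(2a+J(v))$, where

$$J(v)=\|v\|^2+b(v,v).$$

We also set

$$\kappa=\frac4\pi\int\alpha\,d\mu(\alpha)>0.\tag{2.1}$$

The expected total resistance corresponds to $\tilde h(\alpha)=\rho gC_F/(2\alpha)$, where $\rho$ is the density of water. In that case $\kappa$ is the coefficient in (1.1).

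### 2.3. The problems with free support

Let $\mathcal V>0$ and $0<a<|Q|$. The problem of [20] is

$$\text{minimize }J(v)\text{ among all }v\in H(Q)\text{ with }\int v=\mathcal V\text{ and }|D_v|\le a.\tag{P}$$

It has a solution by [20, Theorem 5.1]. Since a hull which changes sign crosses itself, we also consider the problem $(\mathrm P_+)$ obtained by adding the constraint $v\ge0$. The same existence proof applies.

By strict convexity, $J$ has a unique minimizer among all nonnegative $v\in H(Q)$ of volume $\mathcal V$. Let $a_+$ be the area of its support. If $a\ge a_+$, this function is the only solution to $(\mathrm P_+)$ and the area constraint plays no role; we leave this case aside. From now on, an *optimal hull* is a solution to (P), or a solution to $(\mathrm P_+)$ with $a<a_+$.

## 3. The wave operator

For $v\in H(Q)$ and $z>0$, let

$$Wv(x,z)=\int T_v(\xi,\alpha)\,e^{i\xi x-\xi^2z/\alpha}\,dm(\xi,\alpha).\tag{3.1}$$

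This function is real, and we extend it evenly in $z$.

We shall use two elementary facts about the weight $|z|^{-1/2}$. In both, the discs have an arbitrary center. First,

$$\int_{B_r}|\varphi|\,|z|^{-1/2}\le Cr^{1/2}\int_{B_r}|\nabla\varphi|\qquad\text{for }\varphi\in H_0^1(B_r),\tag{3.2}$$

because $\|\varphi(\cdot,z)\|_{L^1(\mathbb R)}\le\|\partial_z\varphi\|_{L^1(B_r)}$. Second, if $|\Delta w|\le A|z|^{-1/2}$ in $B_{2r}$, then

$$r^{-1/2}\sup_{B_r}|\nabla w|+[\nabla w]_{C^{0,1/2}(B_r)}\le C\Big(A+r^{-3/2}\sup_{B_{2r}}|w|\Big).\tag{3.3}$$

Indeed, the integral of $|\Delta w|\mathbf 1_{B_{2r}}$ over any disc of radius $s$ is at most $CAs^{3/2}$. Summing over dyadic annuli gives (3.3) for the Newtonian potential, and the remainder is harmonic.

**Lemma 3.1.** *For $v\in H(Q)$, the function $Wv$ is real analytic in $\Pi$, and*

$$|Wv|\le C\|v\|\,z^{-1/2},\qquad|\partial_xWv|\le C\|v\|\,z^{-1},\tag{3.4}$$

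*with $C=C(Q,\alpha_0,\alpha_1)/C_F$. On compact subsets of $\Pi$, each derivative of $Wv$ is bounded by a constant times $\|v\|$. Moreover, $b(v,w)=\int w\,Wv$ for all $w\in H(Q)$.*

*Proof.* Let $\hat v(\xi,z)$ be the Fourier transform in $x$, and let $M(\xi)=\sup_z|\hat v(\xi,z)|$. We have

$$|\xi|M(\xi)^2\le2|\xi|\int_0^\infty|\hat v|\,|\partial_z\hat v|\,dz\le\int_0^\infty\big(\xi^2|\hat v|^2+|\partial_z\hat v|^2\big)dz.$$

Hence

$$\int_{\mathbb R}|\xi|M^2\,d\xi\le2\pi\|v\|^2,\qquad|T_v|\le\min\big(C\|v\|,\ \alpha_1\xi^{-2}M\big).\tag{3.5}$$

Differentiate (3.1) $j$ times in $x$. The region $|\xi|\le2\alpha_1$ has finite $m$-measure and contributes at most $C\|v\|e^{-\alpha_0z}$. By the Cauchy–Schwarz inequality, the rest is at most

$$C\int_{\mathbb R}|\xi|^{1+j}Me^{-\xi^2z/\alpha_1}d\xi\le C\|v\|\,z^{-(1+j)/2}.$$

The constants are proportional to the mass $1/C_F$ of $\mu$, and derivatives in $z$ are treated in the same way. The integral (3.1) converges locally uniformly for complex $x,z$ with $\operatorname{Re}z>0$, which gives analyticity. Finally, these bounds and (3.2) justify Fubini's theorem in the formula for $b$. □

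In particular, $b$ is bounded on $H(Q)$, with norm $O(1/C_F)$. The next lemma is stated at the origin, but it applies at any point of the $x$-axis, since $W$ commutes with horizontal translations. Note that $W$ also commutes with $x\mapsto-x$.

**Lemma 3.2.** *Let $v\in H(Q)$, $\beta\in\mathbb R$ and $\gamma\in(0,1)$. Assume that, near the origin,*

$$|v(x,z)-v(x,0)|\le C|z|^{1+\gamma}\quad\text{and}\quad x\mapsto v(x,0)-\beta x^+\text{ is of class }C^{1,\gamma}.\tag{3.6}$$

*Then, near the origin,*

$$Wv(x,z)=\beta\kappa\log|z|+\beta\,\ell\big(x/\sqrt{|z|}\big)+R(x,z),\tag{3.7}$$

*where $R$ is Hölder continuous and $\ell$ is a Lipschitz function on $\mathbb R$, depending only on $\mu$, with $|\ell(s)|\le C\log(1+|s|)$.*

*Proof.* We work in $z>0$, modulo functions which are Hölder continuous up to $z=0$ near the origin. An integral $\iint q(\xi,\alpha)e^{i\xi x-\xi^2z/\alpha}d\xi d\mu$ is such a function as soon as

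$$\iint|q|\,(1+|\xi|)^s\,d\xi d\mu<\infty\quad\text{for some }s>0.\tag{3.8}$$

For $|\xi|\ge2\alpha_1$, the density of $m$ is $\frac4\pi|\xi|^3+O(|\xi|)$, and (3.5) gives $\int_{|\xi|\ge1}|\xi|^{-1/2}M\,d\xi<\infty$. By (3.8) with $s=1/2$, we may replace $dm$ in (3.1) by $\frac4\pi|\xi|^3d\xi d\mu$, with $\xi\in\mathbb R$.

The kernel of the resulting operator is $\frac4\pi\int k\big(x-x',(z+z')/\alpha\big)d\mu$, where

$$k(X,t)=2\operatorname{Re}\int_0^\infty\xi^3e^{i\xi|X|-\xi^2t}d\xi .$$

Moving the path to the ray $\arg\xi=\pi/8$ shows that $k$ and $\nabla k$ are bounded on $\{t>0,\ |X|+t\ge\varepsilon\}$ for each $\varepsilon>0$. We may therefore replace $v$ by $w=\chi(x)\chi(z)v$, where $\chi$ is a smooth cut-off with small support, equal to $1$ near $0$.

Let $w_0=w(\cdot,0)$. By (3.6), $T_w=\alpha\xi^{-2}\hat w_0(\xi)+O(|\xi|^{-4-2\gamma})$ for $|\xi|\ge1$. Using (3.8) again, we are left with

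$$\frac4\pi\iint\alpha|\xi|\,\hat w_0(\xi)\,e^{i\xi x-\xi^2z/\alpha}d\xi d\mu=8\int\alpha\,\big(\Gamma_{z/\alpha}*\mathcal Hw_0'\big)(x)\,d\mu(\alpha).$$

Here $\Gamma_t$ is the heat kernel and $\mathcal H$ is the Hilbert transform.

The function $w_0'-\beta(1-x)\mathbf 1_{(0,1)}$ is Hölder continuous with compact support, so its Hilbert transform is Hölder continuous on $\mathbb R$. Moreover,

$$\mathcal H\big[(1-x)\mathbf 1_{(0,1)}\big]=\frac1\pi\Big(1+(1-x)\log\frac{|x|}{|x-1|}\Big).$$

Thus $\mathcal Hw_0'-\frac\beta\pi\log|x|$ has a finite Hölder seminorm on $\mathbb R$, and its heat extension is Hölder continuous. Finally,

$$(\Gamma_t*\log|\cdot|)(x)=\tfrac12\log t+\ell_0(x/\sqrt t),$$

where $\ell_0=\Gamma_1*\log|\cdot|$ is Lipschitz and grows logarithmically. This gives (3.7) with $\ell(s)=\frac8\pi\int\alpha\big(\ell_0(s\sqrt\alpha)-\ell_0(0)\big)d\mu$. □

## 4. Robust optimal hull on a fixed rectangle

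In this section $Q=(0,L)\times(0,L')$, and $u$ is the minimizer of $J$ in $H(Q)$ under the sole constraint $\int u=\mathcal V$ [20, Theorem 3.5].

**Theorem 4.1.** *The function $u$ belongs to $W^{2,p}(Q)$ for every $p<\infty$. With $\beta=\partial_xu(0,0)$, we have*

$$\Delta u=\beta\kappa\log z+O(1)\qquad\text{as }z\to0,\ 0<x<z.$$

*If $C_F$ is large enough, the law of $\nu$ being fixed, then $\beta>0$ and $u\notin W^{2,\infty}(Q)$.*

*Proof.* The Euler–Lagrange equation is $\Delta u=Wu-c$ in $\tilde Q$, with $c=J(u)/\mathcal V$. We reflect $u$ oddly across the sides of $\tilde Q$. By (3.3) and (3.4), $u$ is $C^{1,1/2}$ on the closure of $\tilde Q$, and $\partial_zu(x,0)=0$ by evenness.

The extension of $u$ by zero therefore satisfies (3.6) at each point of the axis, with a coefficient equal to the jump of $\partial_xu(\cdot,0)$ at that point. Lemma 3.2 gives the expansion, as well as $|\Delta u|\le C(1+|\log z|)$ in $Q$. The interior $L^p$ estimates for the reflected function yield $u\in W^{2,p}(Q)$.

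Let $\tau\in H_0^1(\tilde Q)$ solve $-\Delta\tau=1$. As $C_F\to\infty$, $\|u\|$ stays bounded and $c$ stays away from $0$. By (3.3) and (3.4), $\|u-c\tau\|_{C^1(\overline Q)}=O(1/C_F)$. Hopf's lemma gives $\partial_x\tau(0,0)>0$, hence $\beta>0$ for large $C_F$. □

## 5. Optimal hull with free support

Let $u$ be an optimal hull. Let $K$ be $H(Q)$ for (P), and the cone of nonnegative functions in $H(Q)$ for $(\mathrm P_+)$. Constants may depend on $u$. We set

$$\lambda=\frac{J(u)}{\mathcal V^2},\qquad F(v)=J(v)-\lambda\Big(\int v\Big)^2,\qquad f_v=Wv-\lambda\int v,\qquad f=f_u.$$

By Lemma 3.1, $|f_v|\le C\|v\||z|^{-1/2}$ in $\tilde Q$ and $|F(v)|\le C\|v\|^2$. Homogeneity removes the volume constraint:

$$F(u)=0\le F(v)\qquad\text{for all }v\in K\text{ with }|D_v|\le a.\tag{5.1}$$

We shall use the identities

$$F(v)=\|v\|^2-\|u\|^2+\int(v-u)f_{u+v},\tag{5.2}$$

$$F(u+\varphi)=2\langle\sigma,\varphi\rangle+F(\varphi),\qquad\text{where }\langle\sigma,\varphi\rangle=\int(\nabla u\cdot\nabla\varphi+f\varphi).\tag{5.3}$$

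### 5.1. The multiplier of the area constraint

**Lemma 5.1.** *We have $\langle\sigma,\chi u\rangle=0$ for every $\chi\in C^\infty(\mathbb R^2)$. Moreover,*

$$\int\nabla u^\pm\cdot\nabla\varphi\le C\int\varphi\,z^{-1/2}\qquad\text{for all nonnegative }\varphi\in H(Q).\tag{5.4}$$

*Proof.* For the first claim, take $v=(1+t\chi)u$ in (5.1). For the second, take $v=(u^+-t\varphi)^+-u^-$ with $t>0$. Then $v\in K$, $D_v\subset D_u$, $|v-u|\le t\varphi$ and $\|v\|^2\le\|u^+-t\varphi\|^2+\|u^-\|^2$. We insert this in (5.2), divide by $t$ and let $t\to0$. The case of $u^-$ is symmetric. □

The use of inner variations to handle a measure constraint is classical; see [1, 3, 4]. We need a version with an explicit error. Let

$$\delta(v)=|D_v|-|D_u|,\qquad d(v)=\|v-u\|+|D_v\triangle D_u|,$$

and, for $X\in C_c^\infty(Q;\mathbb R^2)$,

$$F'(v;X)=\int\big(|\nabla v|^2\operatorname{div}X-2\nabla v\cdot DX\nabla v-2f_v\,X\cdot\nabla v\big).$$

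**Lemma 5.2.** *There are constants $\Lambda\ge0$, $d_0>0$ and $C$ such that*

$$F(v)+\Lambda\,\delta(v)\ge-C|\delta(v)|\,d(v)\qquad\text{for all }v\in K\text{ with }d(v)\le d_0,\tag{5.5}$$

$$F'(u;X)+\Lambda\int_{D_u}\operatorname{div}X=0\qquad\text{for all }X\in C_c^\infty(Q;\mathbb R^2).\tag{5.6}$$

*If $|D_u|<a$, then $\Lambda=0$.*

*Proof.* Let $v_t=v\circ(\mathrm{Id}+tX)^{-1}$. Uniformly for $v$ in a bounded subset of $H(Q)$,

$$|D_{v_t}|=|D_v|+t\int_{D_v}\operatorname{div}X+O(t^2),\qquad F(v_t)=F(v)+tF'(v;X)+O(t^2).$$

For the area and the Dirichlet energy, this is a change of variables. The rest of $F$ varies by $2\int(v_t-v)f_v+\int(v_t-v)f_{v_t-v}$. The first term is expanded by a change of variables, since $f_v$ is smooth near the support of $X$. The second is $O(\|v_t-v\|_{L^1}^2)=O(t^2)$, since this support stays away from $z=0$.

As $Q$ is connected and $0<|D_u|<|Q|$, there is a field $X$ with $\int_{D_u}\operatorname{div}X=1$. Set $\Lambda=-F'(u;X)$. For small $t<0$, the function $u_t$ is admissible in (5.1), so $\Lambda\ge0$. If $|D_u|<a$, both signs of $t$ are allowed and $\Lambda=0$.

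If $d=d(v)$ is small, then $\int_{D_v}\operatorname{div}X=1+O(d)$, $F'(v;X)=-\Lambda+O(d)$ and $|\delta(v)|\le d$. Hence there is $t=-\delta(v)(1+O(d))$ with $|D_{v_t}|=|D_u|$, and $F(v_t)\ge0$ gives (5.5).

To obtain (5.6), apply (5.5) to $u_t$ for an arbitrary field $X$, and note that $\delta(u_t)=O(t)$ and $d(u_t)\to0$ as $t\to0$. □

For local functionals, the positivity of such a multiplier is proved in [3, 4, 16]. Here we compare, at second order, the cost of removing some area with the gain from adding it elsewhere.

**Proposition 5.3.** *We have $\Lambda>0$ and $|D_u|=a$.*

*Proof.* Assume that $\Lambda=0$. Fix $\eta\in C_c^\infty(B_1)$, nonnegative and of integral $1$.

*Step 1: $\sigma$ is a function.* We view $\sigma$ as a distribution on $\tilde Q$, by restricting test functions to $Q$. If $B_r(P)\subset\tilde Q$ and $\varphi=r^2\eta((\cdot-P)/r)$, then $d(u+\varphi)\le Cr^2$. For small $r$, (5.3) and (5.5) give $\langle\sigma,\varphi\rangle\ge-Cr^4$. The mollifications of $\sigma$ are thus bounded below by $-C$, and $\sigma\ge-C$.

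For (P), the choice $-\varphi$ gives $\sigma\le C$. For $(\mathrm P_+)$, (5.4) gives $\sigma\le C|z|^{-1/2}$. In both cases $\sigma$ is a function with $|\sigma|\le C|z|^{-1/2}$, and by density $\langle\sigma,w\rangle=\int\sigma w$ for all $w\in H(Q)$. Lemma 5.1 gives $\sigma u=0$ a.e. Since $\Delta u=f-\sigma\in L^\infty_{loc}(Q)$, we also have $u\in C^{1,3/4}_{loc}(Q)$.

*Step 2: removing area.* Since $Q$ is connected, it contains a closed square $S$ on which $\mathbf 1_{D_u}$ is not a.e. constant. By Fubini's theorem, for one of the two directions of the sides, the segments of $S$ in that direction which contain density points of both $D_u$ and its complement form a family of positive measure.

On each such segment, the continuous function $P\mapsto|D_u\cap B_r(P)|/|B_r|$ takes the value $1/2$ for all small $r$. By Fatou's lemma, the measure of the family of segments on which this value is taken is bounded below as $r\to0$. Hence there is $c>0$ such that, for all small $r$, we can find $N=\lfloor c/r\rfloor$ points $P_i\in S$ at mutual distances at least $4r$, with $|D_u\cap B_r(P_i)|=\pi r^2/2$.

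Each disc $B_r(P_i)$ contains a point where $u$ and $\nabla u$ vanish. Thus $|\nabla u|\le Cr^{3/4}$ and $|u|\le Cr^{7/4}$ in $B_{2r}(P_i)$. Let $\chi_i\in C_c^\infty(B_{2r}(P_i);[0,1])$ equal $1$ on $B_r(P_i)$, with $|\nabla\chi_i|\le C/r$, and set $\varphi_1=-\sum_i\chi_iu$. With $s^2=Nr^2/2$, which is comparable to $r$, we obtain

$$|D_{u+\varphi_1}|\le|D_u|-\pi s^2,\qquad\langle\sigma,\varphi_1\rangle=0,\qquad\|\varphi_1\|^2\le CNr^{7/2}=o(s^4).$$

*Step 3: adding area.* Let $P\in Q$ be a Lebesgue point of $\sigma$, and let $\varphi_2=ts^2\eta((\cdot-P)/s)$, where $t\in\mathbb R$ for (P) and $t>0$ for $(\mathrm P_+)$. Then $u+\varphi_1+\varphi_2$ is admissible in (5.1), and (5.3) yields

$$0\le s^4\big(2t\sigma(P)+Ct^2+o(1)\big).$$

We let $r\to0$ and then $t\to0$.

For (P), we find $\sigma=0$. Then $\Delta u=f$ in $Q$, so $u$ is analytic in $Q$. It vanishes on a set of positive measure, so $u=0$, which is absurd.

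For $(\mathrm P_+)$, we find $\sigma\ge0$. Every $w\in K$ of volume $\mathcal V$ then satisfies

$$J(w)-J(u)=F(w)=2\int\sigma w+J(w-u)\ge0.$$

Hence $|D_u|=a_+>a$, which is again absurd.

Thus $\Lambda>0$, and $|D_u|=a$ by Lemma 5.2. □

### 5.2. Almost minimality and Lipschitz continuity

For $B\subset\mathbb R^2$, let

$$E(v,B)=\int_B|\nabla v|^2+\Lambda\,|\{v\ne0\}\cap B|.$$

In the next two lemmas, discs may cross the waterline and the walls, and competitors need not be even.

**Lemma 5.4.** *There are $r_0>0$ and $C$ such that, for every disc $B$ of radius $r\le r_0$,*

$$E(w,B)\le(1+Cr^{1/2})\,E(v,B)\tag{5.7}$$

*whenever $v\in H_0^1(\tilde Q)$, $v=w$ outside $B$, and either* (a) *$w=u$, or* (b) *$w=u^\pm$ and $0\le v\le w$.*

*Proof.* We may assume that $E(v,B)\le e:=E(w,B)$. In case (a) for $(\mathrm P_+)$, we may also replace $v$ by $v^+$. Set $\varphi=v-w$, with the opposite sign if $w=u^-$. Since $\Lambda>0$,

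$$\int_B|\nabla\varphi|^2+\int_B|\nabla\varphi|+|\{\varphi\ne0\}|\le Ce .$$

Moreover, $e\to0$ as $r\to0$, uniformly with respect to the center of $B$.

The restriction of $u+\varphi$ to $Q$ belongs to $K$. It satisfies $d\le Ce^{1/2}$ and $|\delta|\le\min(\pi r^2,Ce)\le Cre^{1/2}$. By (5.5), (5.2) and (3.2),

$$0\le E(v,B\cap\Pi)-E(w,B\cap\Pi)+Cr^{1/2}e.$$

The same argument for $\varphi(x,-z)$ gives this inequality on $B\setminus\Pi$. Adding the two, we obtain $(1-Cr^{1/2})e\le E(v,B)$. □

**Lemma 5.5.** *There are $c_0,r_1>0$ such that $E(u^\pm,B_r(P))\ge c_0r^2$ for all $r\le r_1$ and all $P$ in the closed essential support of $u^\pm$. If moreover $u$ is Lipschitz near $P$, then $\sup_{B_r(P)}u^\pm\ge cr$ for some $c>0$ and all small $r$.*

*Proof.* For any $P$, set $e(r)=E(u^\pm,B_r(P))$ and $n(r)=r^{-1}\|u^\pm\|_{L^2(B_r(P))}$. We apply Lemma 5.4(b) to $v=\chi u^\pm$, where the cut-off $\chi$ vanishes on $B_{r/2}(P)$ and equals $1$ outside $B_r(P)$. This gives

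$$e(r/2)\le C\big(r^{1/2}e(r)+e(r)^{1/2}n(r)+n(r)^2\big).\tag{5.8}$$

Suppose that $e(r)<c_0r^2$, with $c_0\le\pi\Lambda/2$. Then $u^\pm$ vanishes on half of the disc, and the Sobolev–Poincaré inequality gives

$$r\,n(r)\le C\|\nabla u^\pm\|_{L^1(B_r(P))}\le Ce(r).$$

Hence $n(r)^2\le Cc_0e(r)$, and (5.8) yields $e(r/2)\le e(r)/8$ if $c_0$ and $r_1$ are small. By iteration, $\{u^\pm>0\}$ has density zero at $P$. The inequality $e(r)<c_0r^2$ persists for nearby centers, so $u^\pm=0$ a.e. near $P$. This proves the first claim.

If $u$ is Lipschitz near $P$, then $e(r)\le Cr^2$. The first claim and (5.8) then force $n(r)\ge cr$ for small $r$. □

We now recall the results that we import. A function $w$ is an *almost minimizer* in a disc $B_0$ if (5.7) holds for every disc $B\subset B_0$ and every $v\in w+H^1_0(B)$.

**(R1)** [11, Theorem 8.1 and its proof]. An almost minimizer in $B_1$ is locally Lipschitz. Its Lipschitz constant in $B_{1/2}$ is bounded in terms of $\Lambda$, the constant in (5.7) and a bound on $\int_{B_1}|\nabla w|^2$.

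**(R2)** [17, Corollary 1.3 and Theorem 1.5]; see also [10] for the first case. Let $w$ be a Lipschitz almost minimizer in $B_0$. Assume that $w\ge0$, or that $\Delta w$ coincides in $\{w\neq0\}$ with a Hölder function on $\overline{B_0}$. Then $\partial\{w>0\}$ and $\partial\{w<0\}$ are locally $C^{1,\gamma}$ graphs in $B_0$, for some $\gamma>0$.

**(R3)** [17, Theorem 1.1]. The same conclusion holds for a Lipschitz $w\ge0$ which vanishes on one side of a diameter, and which is almost minimal among nonnegative competitors vanishing on that side. Here $|\nabla v|^2$ may be replaced by a uniformly elliptic quadratic form with Hölder coefficients, and an additive error $Cr^{5/2}$ is allowed in (5.7).

**(R4)** The epiperimetric inequality of [18], as stated in [17, Theorem 2.3]. Let

$$\mathcal W(v)=E(v,B_1)-\int_{\partial B_1}v^2-\pi\Lambda .$$

For each $c>0$ there is $\varepsilon>0$ with the following property. If $v$ is $1$-homogeneous, with trace in $H^1(\partial B_1)$ and $\int_{\partial B_1}v^\pm\ge c$, then some $\tilde v\in H^1(B_1)$ with the same trace satisfies $\mathcal W(\tilde v)\le(1-\varepsilon)\mathcal W(v)$.

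**Proposition 5.6.** *The function $u$ is locally Lipschitz in $\tilde Q$. If the box is regular, $u$ is Lipschitz in $\mathbb R^2$. If it is a rectangle with one side on the axis, $u$ vanishes near the corners of $\tilde Q$.*

*Proof.* The first claim follows from Lemma 5.4(a) and (R1).

Let the box be regular, and let $\tau\in H^1_0(\tilde Q)$ solve $-\Delta\tau=|z|^{-1/2}$. Then $\tau$ is $C^{1,1/2}$ up to the walls. For a $C^2$ domain this follows from [13, Theorem 8.34], since $|z|^{-1/2}$ is the derivative of a $C^{0,1/2}$ function. For a rectangle it follows from (3.3) and odd reflection. By (5.4) and the maximum principle,

$$|u|\le C\tau\le C\operatorname{dist}(\cdot,\partial\tilde Q).$$

Let $P\in\tilde Q$ be at a small distance $2r$ from the walls. The identity $\langle\sigma,\chi^2u\rangle=0$, used on both sides of the axis, gives Caccioppoli's inequality

$$\int_{B_r(P)}|\nabla u|^2\le C\int_{B_{2r}(P)}\big(r^{-2}u^2+|fu|\big)\le Cr^2 .$$

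Applying (R1) to $u(P+r\,\cdot)/r$, we bound $|\nabla u|$ near $P$ independently of $P$.

At a corner of the rectangle, $\tau$ and $\nabla\tau$ vanish. By Lemma 5.5, the corner lies outside the support of $u$. □

### 5.3. Points where the hull changes sign

The sets $D^\pm=\{P\in\tilde Q:\pm u(P)>0\}$ are open and symmetric about the axis. Variations supported in them give

$$\Delta u=f\quad\text{in }D^+\cup D^-.\tag{5.9}$$

The points of $\partial D^+\cap\partial D^-$ are called *two-phase points*. The other points of $\partial D^+\cup\partial D^-$ are *one-phase points*.

Let $P$ be a point of either kind, with $u$ Lipschitz near $P$. We now write $u_r(Y)=u(P+rY)/r$. A *blow-up* is a locally uniform limit of $u_r$ along a sequence $r\to0$. By (5.9) and the bound on $f$, a blow-up is harmonic where it does not vanish.

If $P\in\tilde Q$, Lemma 5.4(a) gives

$$\mathcal W(u_r)\le\mathcal W(v)+Cr^{1/2}\qquad\text{for all }v\in u_r+H_0^1(B_1).\tag{5.10}$$

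In particular, the harmonic function $h_r$ with the same trace as $u_r$ on $\partial B_1$ satisfies

$$\int_{B_1}|\nabla(u_r-h_r)|^2\le\Lambda\,|\{u_r=0\}\cap B_1|+Cr^{1/2}.\tag{5.11}$$

We cannot yet use (R2) at a two-phase point of the waterline, because $f$ might be unbounded there. The next result removes this obstacle.

**Proposition 5.7.** *If $P\in\tilde Q$ is a two-phase point, there are $p\ne0$ and $\gamma>0$ such that*

$$u(P+Y)=p\cdot Y+O(|Y|^{1+\gamma}),\tag{5.12}$$

*and $f$ is Hölder continuous near $P$. If the box is regular, there is no two-phase point on the walls.*

*Proof. Step 1: the expansion.* We follow [17, Section 2], checking that no regularity of $f$ is needed. Let $v_r$ be the $1$-homogeneous function equal to $u_r$ on $\partial B_1$, and set

$$\omega(r)=\mathcal W(u_r),\qquad k(r)=\int_{\partial B_1}|Y\cdot\nabla u_r-u_r|^2=r^2\int_{\partial B_1}|\partial_ru_r|^2.$$

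The function $\omega$ is bounded, and Weiss's identity (see [19] and [17, (2.10)]) reads

$$\omega'(r)=\frac2r\big(\mathcal W(v_r)-\omega(r)\big)+\frac{k(r)}r .\tag{5.13}$$

By (5.10), $\omega+Cr^{1/2}$ is nondecreasing and $k(r)/r$ is integrable near $0$. Hence every blow-up $u_0$ is $1$-homogeneous.

Since $u_0$ is harmonic where it is nonzero, each component of $\{u_0\ne0\}$ is a half-plane. By Lemma 5.5, $u_0$ takes both signs, so $u_0\ne0$ a.e. Then (5.11) shows that $u_0$ is harmonic, hence linear, and Lemma 5.5 bounds its slope from below. As $\mathcal W(u_0)=0$, lower semicontinuity gives $\omega(0^+)\ge0$. Thus $\omega(r)\ge-Cr^{1/2}$.

We can now apply (R4) to $v_r$ for all small $r$. With (5.10), this gives $\omega\le(1-\varepsilon)\mathcal W(v_r)+Cr^{1/2}$. Taking a convex combination with $\omega\le\mathcal W(v_r)+Cr^{1/2}$, we may assume that $\theta=\varepsilon/(1-\varepsilon)$ lies in $(0,1/4)$. By (5.13),

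$$(r^{-2\theta}\omega)'\ge r^{-1-2\theta}k(r)-Cr^{-1/2-2\theta}.$$

Since $r^{-2\theta}\omega$ is bounded below, $r^{-1-2\theta}k(r)$ is integrable near $0$. By the Cauchy–Schwarz inequality, the blow-up is unique and $\|u_r-u_0\|_{L^2(\partial B_1)}\le Cr^\theta$. Interpolation with the Lipschitz bound gives (5.12) with $\gamma=2\theta/3$.

*Step 2: the right-hand side.* Only points of the waterline need attention, so let $P=0$. By evenness, $p=(p_1,0)$. Set $w=u-p_1x$.

For small $x_0\neq0$ and $r=|x_0|/4$, (5.12) shows that $u$ does not vanish in $B_{2r}((x_0,0))$. By (5.9) and (3.3),

$$|\nabla w|\le Cr^\gamma\quad\text{and}\quad[\nabla w]_{C^{0,\gamma}}\le C\qquad\text{in }B_r((x_0,0)).$$

It follows that $u(\cdot,0)$ is $C^{1,\gamma}$ near $0$. Since $\partial_zw(x_0,0)=0$, it also follows that $|u(x_0,z)-u(x_0,0)|\le C|z|^{1+\gamma}$ for $|z|\le r$. For $|z|\ge r$, the same bound is a consequence of (5.12). Lemma 3.2 with $\beta=0$ shows that $f$ is Hölder continuous near $P$.

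*Step 3: the walls.* We use the computation of [2], as is customary in multiphase problems (see [6]). At a two-phase point of the walls, a blow-up $u_0$ is Lipschitz, takes both signs and vanishes on a half-plane.

Let $I_\pm(r)=\int_{B_r}|\nabla u_0^\pm|^2$, and let $\theta_\pm(r)$ be the angular measure of $\{u_0^\pm>0\}\cap\partial B_r$. For a.e. $r$, Wirtinger's inequality gives

$$I_\pm(r)=\int_{\partial B_r}u_0^\pm\,\partial_ru_0^\pm\le\frac{r\,\theta_\pm(r)}{2\pi}\,I_\pm'(r).$$

As $\theta_++\theta_-\le\pi$, we obtain $(\log I_+I_-)'\ge8/r$ for large $r$. This contradicts $I_+I_-\le Cr^4$. □

### 5.4. Regularity of the optimal support

We can now state and prove the main result. At a point of $\partial D^\pm$, the gradient of $u$ is taken from within $D^\pm$.

**Theorem 5.8.** *Let $u$ be any solution to* (P), *or any solution to $(\mathrm P_+)$ with $a<a_+$.*

1. *We have $|D_u|=a$, and $u$ is locally Lipschitz in $\tilde Q$, in particular up to the waterline.*
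2. *Near each point of $\partial D^\pm\cap\tilde Q$, the set $D^\pm$ is a domain of class $C^{1,\gamma}$ for some $\gamma>0$, and $u|_{D^\pm}$ is $C^{1,\gamma}$ up to the boundary. This boundary can meet the waterline only at a right angle.*
3. *There is a constant $\Lambda>0$ such that $|\nabla u|^2=\Lambda$ at all one-phase points in $\tilde Q$. Near those which are off the waterline, the boundary is analytic. At two-phase points in $\tilde Q$, $u$ is differentiable with nonzero gradient.*
4. *If the box is regular, then $u$ is Lipschitz in $\mathbb R^2$, and assertion 2 also holds on the walls. Each of $D^+$ and $D^-$ is then bounded by finitely many disjoint closed curves of class $C^{1,\gamma}$.*

*Proof.* Assertion 1 and the global Lipschitz bound are contained in Propositions 5.3 and 5.6.

*The boundary.* Let $P\in\partial D^\pm\cap\tilde Q$. If $P$ is a one-phase point, the first case of (R2) applies to $\pm u$. If $P$ is a two-phase point, the second case applies, by Proposition 5.7. Thus $\partial D^\pm$ is a $C^{1,\gamma}$ graph near $P$.

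Suppose now that the box is regular and that $P\in\partial D^\pm$ lies on the walls. By Propositions 5.6 and 5.7, $P$ is not a corner and $\pm u\ge0$ near $P$. Since $u$ is Lipschitz, (5.7) implies $E(u,B)\le E(v,B)+Cr^{5/2}$. This inequality survives an area-preserving $C^2$ flattening of the wall, and (R3) gives the same conclusion.

The set $D^\pm$ lies on only one side of the graph. This is clear on the walls and at two-phase points. At any other point, if it occupied both sides, then $\pm u>0$ a.e. near $P$. By (5.11), a blow-up would be harmonic in $B_1$, of one sign and zero at the origin. It would vanish in $B_1$, contrary to Lemma 5.5.

At a point of the axis, the inner normal is invariant under $z\mapsto-z$, so it is horizontal. For a regular box, $\partial D^\pm$ is a compact one-dimensional manifold, hence a finite union of disjoint closed curves.

*The gradient.* By (3.4), $|f(x,z)-f(x',z)|\le C|x-x'|^{1/2}|z|^{-3/4}$. Thus $f$ is the $z$-derivative of the $C^{0,1/2}$ function $\int_0^zf(x,t)\,dt$. By (5.9) and [13, Corollary 8.36], $u|_{D^\pm}$ is $C^{1,\gamma}$ up to the boundary, where we take $\gamma\le1/2$.

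*The boundary condition.* Let $X$ be supported near a one-phase point of $Q$. In $D_u$, the integrand of $F'(u;X)$ is the divergence of $|\nabla u|^2X-2(X\cdot\nabla u)\nabla u$. Therefore (5.6) becomes

$$\int_{\partial D_u}(\Lambda-|\nabla u|^2)\,X\cdot n=0 .$$

Hence $|\nabla u|^2=\Lambda$, and this extends to one-phase points of the waterline by continuity. The claim on two-phase points is (5.12).

*Analyticity.* We use the partial hodograph transform of [14]. Place the origin at a one-phase point of $\tilde Q$, and choose orthonormal coordinates, still denoted by $(x,z)$, in which the inner normal is $(1,0)$. Let $\beta=\partial_xu(0)=\pm\sqrt\Lambda$.

The map $(x,z)\mapsto(y,z)=(u/\beta,z)$ is a local $C^{1,\gamma}$ diffeomorphism from $\overline{D^\pm}$ to $\{y\ge0\}$. Write its inverse as $x=\psi(y,z)$, so that $\nabla\psi(0)=(1,0)$. Set

$$A(p_1,p_2)=\Big(\frac12-\frac{1+p_2^2}{2p_1^2},\ \frac{p_2}{p_1}\Big),\qquad h(y,z)=\frac{f(\psi(y,z),z)}{\beta}.$$

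Off the waterline, (5.9) becomes $\operatorname{div}A(\nabla\psi)=-h$. The condition $|\nabla u|^2=\Lambda$ says that the first component of $A(\nabla\psi)$ vanishes on $y=0$. Since $A(\nabla\psi)$ is continuous and $h$ is integrable,

$$\int_{y>0}A(\nabla\psi)\cdot\nabla\eta=\int_{y>0}h\eta$$

for all smooth $\eta$ supported in a small disc centered at the origin.

The matrix $\mathbf a=DA(\nabla\psi)$ is Hölder continuous, and $\mathbf a(0)=I$. If $h\in L^2$, difference quotients in $z$ show that $\partial_z\psi$ is $H^1$ up to $y=0$ near the origin and that, with $\mathbf e=(0,1)$,

$$\int_{y>0}\big(\mathbf a\nabla\partial_z\psi+h\,\mathbf e\big)\cdot\nabla\eta=0.\tag{5.14}$$

If the point is off the waterline, $h$ is Lipschitz. Schauder's estimates for the conormal problem (5.14) show that $\partial_z\psi$ is $C^{1,\gamma}$ up to $y=0$, and the equation then controls $\partial_y^2\psi$. So $u$ is $C^2$ up to the boundary. It solves $\Delta u=f$ with $f$ analytic, and $u=0$, $|\nabla u|^2=\Lambda>0$ on the boundary. By the theorem of Kinderlehrer and Nirenberg [14], the boundary is analytic. □

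### 5.5. The shape of a stem

A *stem* is a one-phase point lying on $\partial Q_N$. After a translation and possibly the reflection $x\mapsto-x$, the stem is the origin and the support is locally $\{x>\phi(z)\}$, with $\phi$ even and $\phi(0)=\phi'(0)=0$.

**Theorem 5.9.** *Let $u$ be as in Theorem 5.8. At each stem, the function*

$$z\mapsto\phi(z)-\frac\kappa2\,z^2\log\frac1{|z|}$$

*is of class $C^{2,\varepsilon}$ near $0$ for some $\varepsilon>0$, where $\kappa$ is given by* (2.1). *Consequently, the curvature equals $\kappa\log(1/|z|)$ plus a Hölder function. Near the stem, the support is strictly convex, and its boundary is $C^{1,\theta}$ for every $\theta<1$ but is not $C^{1,1}$.*

*Proof.* We use the hodograph transform of the previous proof. No rotation is needed, and $\phi=\psi(0,\cdot)$.

By Theorem 5.8, $u(x,0)-\beta x^+$ is $C^{1,\gamma}$. The function $\partial_zu$ is odd in $z$, Hölder continuous on the support and zero outside it, so $|\partial_zu|\le C|z|^\gamma$. Lemma 3.2 therefore applies, and

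$$h=\kappa\log|z|+\ell\big(\psi/\sqrt{|z|}\big)+R_1,$$

with $R_1$ Hölder continuous. In particular $h\in L^2$, and (5.14) holds.

We subtract the singular part by setting $\zeta=\partial_z\psi+\kappa(z\log|z|-z)$. Then $\zeta\in H^1$ near the origin, and

$$\int_{y>0}(\mathbf a\nabla\zeta+G)\cdot\nabla\eta=0,\qquad G=\kappa\log|z|\,(I-\mathbf a)\mathbf e+\Big(\ell\big(\psi/\sqrt{|z|}\big)+R_1\Big)\mathbf e.$$

We check the hypothesis of Lemma A.1. Write $Y=(y,z)$ and $B_r^+(P)=B_r(P)\cap\{y>0\}$. We have $|I-\mathbf a|\le C|Y|^\gamma$ and $|\psi|\le C|Y|$.

In the cone $\mathcal C=\{0\le y\le|z|\}$, the quantities $|z|$ and $|Y|$ are comparable. Hence $\log|z|\,(I-\mathbf a)$ is $C^{0,\gamma/2}$ and $\psi/\sqrt{|z|}$ is $C^{0,1/2}$ on $\mathcal C$, and both vanish at the origin. So $G$ is Hölder continuous on $\mathcal C$, with $G(0)=R_1(0)\mathbf e$.

On the whole of $B_r^+(0)$, the bound $|\ell(s)|^2\le C|s|$ gives, for some $\varepsilon>0$,

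$$\int_{B_r^+(0)}|G-G(0)|^2\le C\int_{B_r^+(0)}\big(r^{2\gamma}\log^2|z|+r|z|^{-1/2}+|R_1-R_1(0)|^2\big)\le Cr^{2+2\varepsilon}.$$

Now let $P=(0,z_0)$. If $r\le|z_0|/2$, then $B_r^+(P)\subset\mathcal C$. Otherwise $B_r^+(P)\subset B_{3r}^+(0)$. After decreasing $\varepsilon$, we obtain in both cases

$$\int_{B_r^+(P)}|G-G(P)|^2\le Cr^{2+2\varepsilon}.$$

By Lemma A.1, the function $\zeta(0,z)=\phi'(z)+\kappa(z\log|z|-z)$ has a Hölder continuous derivative near $0$. This proves the first claim. The others follow, since the curvature is $\phi''/(1+\phi'^2)^{3/2}$. □

## 6. Influence of the drag coefficient

We now vary $C_F$, with $Q$, $a$, $\mathcal V$ and the probability measure $\mu_1=C_F\mu$ fixed. This is the situation for the expected total resistance with a given law of the speed. We write $b=b_1/C_F$ and $m=m_1/C_F$.

**Proposition 6.1.** *If $C_F$ is small enough, every solution to* (P) *changes sign.*

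*Proof.* Let $b_*$ be the infimum of $b_1(v,v)$ over nonnegative $v\in H(Q)$ of volume $\mathcal V$. We show that $b_*>0$, adapting an analyticity argument of Krein recalled in [9]. If $b_*=0$, a minimizing sequence has a subsequence converging weakly to a measure $\varpi$ of mass $\mathcal V$ on $\overline Q$. By Fatou's lemma, there is $\alpha$ such that $T_\varpi(\xi,\alpha)=0$ for all $\xi>\alpha$. This is impossible, because $T_\varpi(\cdot,\alpha)$ is entire and equals $\mathcal V$ at $0$.

Next, fix a disc $B\Subset Q$ with $|B|\le a$. We claim that the infimum of $b_1(v,v)$ over $v\in C_c^\infty(B)$ of volume $\mathcal V$ is zero. Otherwise $|\int v|\le C\|T_v\|_{L^2(m_1)}$ on $C_c^\infty(B)$, and the Riesz theorem provides $q\in L^2(m_1)$ such that

$$\operatorname{Re}\int q(\xi,\alpha)\,e^{i\xi x-\xi^2z/\alpha}\,dm_1=1\quad\text{in }B.$$

The left-hand side is analytic in $\Pi$ and tends to $0$ as $z\to\infty$, a contradiction.

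Thus there is a function $w$, admissible for (P), with $b_1(w,w)\le b_*/2$. If $C_F\|w\|^2<b_*/2$, then $J(w)<b_*/C_F\le J(v)$ for every nonnegative admissible $v$. □

The next result shows that the situation of Theorem 5.9 does occur.

**Proposition 6.2.** *If $C_F$ is large enough, every solution to* (P) *is nonnegative. If moreover $Q$ contains a half-disc centered on the axis with area greater than $a$, then for $C_F$ large enough every solution has a stem.*

*Proof.* Let $u_n$ be solutions for a sequence $C_{F,n}\to\infty$. It suffices to prove the claims along a subsequence.

By Lemma 3.1, $(u_n)$ is a minimizing sequence for (P) with $\mu=0$. A subsequence converges strongly in $H(Q)$ and a.e. to a solution $u_\infty$ of that problem. We have $u_\infty\ge0$, since otherwise a multiple of $|u_\infty|$ would do better.

Section 5.1 remains valid for $\mu=0$, so $\Lambda_\infty>0$ and $|D_{u_\infty}|=a$. With the a.e. convergence, this gives $|D_{u_n}\triangle D_{u_\infty}|\to0$. In Lemma 5.2 we can therefore use the same field $X$ for all large $n$, up to a factor tending to $1$. It follows that $\Lambda_n\to\Lambda_\infty$ and that the constants in (5.5) are uniform in $n$. Since the functions $|\nabla u_n|^2$ are equi-integrable, the constants in Lemma 5.4, and $c_0$ and $r_1$ in Lemma 5.5, are uniform too.

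Let $\delta_n=|\{u_n<0\}\cap Q|$. Then $\delta_n\to0$ and $\|u_n^-\|\to0$. The variations $u_n+tu_n^-$ give $\langle\sigma_n,u_n^-\rangle=0$. By (3.2) and (3.4),

$$\|u_n^-\|^2=\int f_nu_n^-\le\int u_n^-\,W_nu_n\le\frac{C}{C_{F,n}}\,\delta_n^{1/2}\,\|u_n^-\|.$$

By (5.3), $F_n(u_n^+)=F_n(u_n^-)\le o(1)\,\delta_n$. Inequality (5.5) for $v=u_n^+$ now gives $\Lambda_n\delta_n\le o(1)\,\delta_n$. Hence $\delta_n=0$ for large $n$.

Assume finally that $Q$ contains a half-disc as in the statement. By Saint-Venant's inequality and its equality case (see [5]), the even extension of $u_\infty$ is a multiple of the torsion function of a disc of area $2a$ centered on the axis. The waterline is longer than the diameter of this disc, so it contains a point $P$ outside the closed disc.

For a small fixed $r$, we have $E(u_n,B_r(P))\to0$, so $u_n(P)=0$ for large $n$ by Lemma 5.5. On the other hand, the traces of $u_n$ converge in $L^2$, so $u_n$ is positive somewhere on $\partial Q_N$. Hence $\partial\{u_n>0\}$ meets $\partial Q_N$, and any such point is a stem. □

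## Appendix A. A boundary estimate for a conormal problem

The following lemma is a variant of Campanato's method [12, Chapter III], in which the data are controlled only on half-discs centered on the boundary. We use the notation of Section 5.5.

**Lemma A.1.** *Let $0<\varepsilon<1$, and let $\mathbf a$ be a uniformly elliptic matrix of class $C^{0,\varepsilon}$ on $\overline{B_R^+(0)}$. Let $G\in L^2$ and $\zeta\in H^1(B_R^+(0))$ satisfy*

$$\int_{y>0}(\mathbf a\nabla\zeta+G)\cdot\nabla\eta=0\qquad\text{for all }\eta\in C_c^\infty(B_R(0)).$$

*Assume that for each $P=(0,z_0)$ with $|z_0|\le R/2$ there is a vector $G_P$ such that $|G_P|\le C$ and*

$$\int_{B_r^+(P)}|G-G_P|^2\le Cr^{2+2\varepsilon}\qquad\text{for all }r\le R/2,$$

*with $C$ independent of $P$. Then the trace $\zeta(0,\cdot)$ is of class $C^{1,\varepsilon/2}$ near $0$.*

*Proof.* Fix $P$, and let $l$ be the linear function with $\mathbf a(P)\nabla l=-G_P$. Set $\bar\zeta=\zeta-l$ and

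$$\Phi(r)=\int_{B_r^+(P)}|\nabla\bar\zeta|^2,\qquad\Psi(r)=\min_{p\in\mathbb R^2}\int_{B_r^+(P)}|\nabla\bar\zeta-p|^2 .$$

Let $w$ solve $\operatorname{div}(\mathbf a(P)\nabla w)=0$ in $B_r^+(P)$, with zero conormal derivative on the flat side and $w=\bar\zeta$ on the arc. Testing both equations with $\bar\zeta-w$ gives

$$\int_{B_r^+(P)}|\nabla(\bar\zeta-w)|^2\le Cr^{2\varepsilon}\big(\Phi(r)+r^2\big).$$

For each constant $c$, the function $\partial_zw-c$ satisfies the same equation and conormal condition as $w$, and the equation expresses $\partial_y^2w$ in terms of $\nabla\partial_zw$. The estimates for constant coefficients thus give

$$\sup_{B^+_{r/2}(P)}|\nabla w|^2\le\frac C{r^2}\int_{B_r^+(P)}|\nabla w|^2,\qquad\sup_{B^+_{r/2}(P)}|D^2w|^2\le\frac C{r^4}\int_{B_r^+(P)}|\partial_zw-c|^2.$$

Consequently, for $s\le r$,

$$\Phi(s)\le C\big((s/r)^2+r^{2\varepsilon}\big)\Phi(r)+Cr^2,\qquad\Psi(s)\le C(s/r)^4\Psi(r)+Cr^{2\varepsilon}\big(\Phi(r)+r^2\big).$$

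The iteration lemma [12, Chapter III, Lemma 2.1] yields first $\Phi(r)\le Cr^{2-\varepsilon}$ and then $\Psi(r)\le Cr^{2+\varepsilon}$, uniformly in $P$.

Comparing dyadic radii and overlapping half-discs, we see that the averages of $\nabla\zeta$ over $B_r^+((0,z_0))$ converge uniformly, as $r\to0$, to a $C^{0,\varepsilon/2}$ function of $z_0$. The averages of $\zeta$ over the same half-discs converge in $L^2$ to the trace, and their derivatives in $z_0$ are the averages of $\partial_z\zeta$. The claim follows. □
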